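\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathrm{Q}}
\newcommand{\RR}{\mathrm{R}}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{support}
\DeclareMathOperator{\interior}{int}

\title{A short proof of the uniform convergence\\
of Monge-Kantorovich quantiles and ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

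\begin{abstract}
We give a short proof of the theorem of Chernozhukov, Galichon, Hallin and
Henry that empirical Monge-Kantorovich vector quantiles and ranks converge
uniformly on compact subsets of the interiors of the supports. The proof rests
on one elementary inequality, which bounds the error of an empirical transport
map at any such point by the local oscillation of the population map and the
excess value of the empirical potential in the population dual problem. It uses
no subsequences, no uniqueness theorem, no convergence theory for convex
functions or monotone maps, and no continuous mapping theorem. It covers the
full statement, including estimators of unequal total mass and disconnected
supports, and it yields a finite-sample bound.
\end{abstract}

\section{Introduction}\label{sec:intro}

Measure transportation provides multivariate versions of the quantile and
distribution functions. Given a reference distribution $F$ and a distribution
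of interest $P$ on $\R^d$, Chernozhukov, Galichon, Hallin and Henry \cite{CGHH}
take as vector quantile map $\QQ_P$ the gradient of a convex potential $\psi$
that carries $F$ to $P$, and as vector rank map $\RR_P$ the gradient of the
conjugate potential. Depth, quantile contours, ranks and signs are all derived
from these two maps. Their statistical use rests on the main theorem
of~\cite{CGHH}, Theorem~3.1 there: the maps $\hat\QQ_n$ and $\hat\RR_n$
computed from weakly consistent estimators $\hat F_n$ and $\hat P_n$ converge
uniformly on compact subsets of the interiors of the supports.

The proofs of this theorem and of its qualitative extensions known to us have
three stages. A limit is extracted by compactness, it is identified by a
uniqueness theorem, and the mode of convergence is then upgraded. In
\cite{CGHH} this is done for potentials, with the Arzel\`a-Ascoli theorem,
uniqueness for the dual problem, and a convergence lemma for minimizers of
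convex functions; the extended continuous mapping theorem then handles the
randomness. Panaretos and Zemel \cite[Proposition~1.7.11]{PZ}, Hallin, del
Barrio, Cuesta-Albertos and Matr\'an \cite{HBCM}, Ghosal and Sen
\cite[Theorem~4.1]{GS} and Segers \cite{Segers} work instead with limits of
couplings and of cyclically monotone graphs. Their results reach unbounded
supports, which neither \cite{CGHH} nor we consider. They concern probability
measures, whereas the estimators in \cite{CGHH} may have different total
masses, and then admit no coupling.

A second line of work is quantitative. Integrated errors of transport maps are
bounded in terms of the excess value in the dual problem by H\"utter and
Rigollet \cite{HR} for smooth and strongly convex potentials, and by Cazelles,
Pauwels and Portales \cite{CPP}, M\'erigot (see the account in
\cite[Section~1.2]{Ford}) and Ford \cite{Ford} under upper bounds on the
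density of the source or on the mass it gives to balls. Ghosal and Sen
\cite[Theorem~5.4]{GS} convert integrated rates into local uniform ones under
strong convexity. None of these assumptions is made in the theorem
of~\cite{CGHH}.

In this paper we replace the three stages by one estimate. Suppose that
$\hat\QQ_n(u)$ misses $\QQ_P(u)$ at a single point $u$, and move slightly from
$u$ in the direction of the error. On a whole ball placed there, the
Fenchel-Young inequality for the \emph{empirical} potentials has a definite
slack along the graph of the \emph{population} map. The mean of that slack is
the excess value of the empirical potentials in the population dual problem,
and this excess is small. The outcome, for a compact set $K$ in the interior of
the support of $F$ and all small $r>0$, is
\begin{equation}\label{eq:intro}
\sup_{u\in K}\|\hat\QQ_n(u)-\QQ_P(u)\|
\le 3\,\omega(\QQ_P;K,3r)
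+\frac{2L\,\{d_{\BL}(\hat F_n,F)+d_{\BL}(\hat P_n,P)\}}{r\,m_F(r)}.
\end{equation}
Here $\omega$ is a modulus of continuity, $m_F(r)>0$ is a lower bound on the
$F$-mass of balls of radius $r$, and $L$ depends only on the size of the
domains. The theorem follows on fixing a small $r$ and letting $n\to\infty$.
The only result on optimal transport that we use is Kantorovich duality for the
fixed pair $(F,P)$.

The elementary ingredients have precedents. The lower bound
\eqref{eq:fitz} on the slack is due to Fitzpatrick \cite{Fitz} and was applied
to optimal transport by Carlier \cite{Carlier}; see also
\cite[Fact~2.2]{BSW}. Averaging a monotonicity inequality over a suitably
placed ball is a standard route to $L^\infty$ estimates, as in
\cite[Lemma~2.9]{GHO} and \cite[Lemma~4.1]{GM}. The bound \eqref{eq:basic} on
the excess value is the usual argument for M-estimators, and is present in
\cite{CGHH} and \cite{CPP}. The closest statement we know is Lemma~2.4 of Ford
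\cite{Ford}, which also steps in the direction of the error, and bounds that
error by an oscillation plus a slack divided by the step length. There the
oscillation and the slack belong to the same potential, and the slack is taken
at the point under study, so that a bound on its mean controls the mean error.
Our contribution is to take the slack of one potential and the oscillation of
the other, so that the mean slack controls the error at every point of $K$. All
the inequalities needed are proved below.

\subsection*{Notation, conventions and preliminaries}

Throughout, $\mU$ and $\mY$ are compact convex subsets of $\R^d$ with non-empty
interiors, $\|\cdot\|$ is the Euclidean norm, and $B(x,r)$ is the closed ball
with center $x$ and radius $r$. We put
\[
\rho:=\max\{\|x\|:x\in\mU\cup\mY\},\qquad L:=\rho\vee3\rho^2 .
\]
For a non-empty compact set $K$, let $K^s:=\bigcup_{x\in K}B(x,s)$, and for a
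map $T:K^s\to\R^d$ let
\[
\omega(T;K,s):=\sup\{\|T(x')-T(x)\|:x\in K,\ \|x'-x\|\le s\}.
\]
We write $d_H$ for the Hausdorff distance and $\to_{\PP^*}$ for convergence in
outer probability. The norm $\|f\|_{\BL}$ of a real function is the larger of
its supremum norm and its Lipschitz constant. For finite Borel measures on a
common domain, $d_{\BL}(\mu,\nu):=\sup\{\int f\,d(\mu-\nu):\|f\|_{\BL}\le1\}$.

For a probability measure $\mu$ with compact support and $r>0$, we have
\begin{equation}\label{eq:mass}
m_\mu(r):=\inf\{\mu(B(z,r)):z\in\supp(\mu)\}>0 .
\end{equation}
Indeed, finitely many balls of radius $r/2$ centered in the support cover it,
each has positive mass, and every ball in \eqref{eq:mass} contains one of them.

Two functions $\varphi:\mU\to\R$ and $\varphi^*:\mY\to\R$ form a
\emph{conjugate pair} if
\[
\varphi(u)=\sup_{y\in\mY}[u^\top y-\varphi^*(y)],\qquad
\varphi^*(y)=\sup_{u\in\mU}[u^\top y-\varphi(u)]
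\]
for all $u\in\mU$ and $y\in\mY$. As suprema of $\rho$-Lipschitz functions, both
are $\rho$-Lipschitz, so the suprema are attained. We denote the respective
sets of maximizers by $\partial\varphi(u)\subseteq\mY$ and
$\partial\varphi^*(y)\subseteq\mU$. The definition gives the Fenchel-Young
inequality
\begin{equation}\label{eq:FY}
\varphi(u)+\varphi^*(y)\ge u^\top y,\qquad u\in\mU,\ y\in\mY,
\end{equation}
in which equality is equivalent to $y\in\partial\varphi(u)$, and also to
$u\in\partial\varphi^*(y)$.

\subsection*{Outline of the paper}

Section~\ref{sec:pop} recalls the population maps and the duality theorem.
Section~\ref{sec:emp} defines the empirical maps and states the convergence
theorem. Appendix~\ref{app:bounds} states the deterministic bounds behind it,
and Appendix~\ref{app:proofs} contains the proofs.

\section{Vector ranks and quantiles}\label{sec:pop}

Let $F$ and $P$ be Borel probability measures on $\mU$ and $\mY$, and suppose
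that the sets
\[
\mU_0:=\interior(\supp(F)),\qquad \mY_0:=\interior(\supp(P))
\]
are non-empty. Fix $u_0\in\mU_0$, and let $\Phi_0$ be the set of conjugate
pairs with $\varphi(u_0)=0$. The population potentials
$(\psi,\psi^*)\in\Phi_0$ are a solution of the dual problem
\begin{equation}\label{eq:dual}
J(\psi)=\inf_{(\varphi,\varphi^*)\in\Phi_0}J(\varphi),\qquad
J(\varphi):=\int\varphi\,dF+\int\varphi^*\,dP .
\end{equation}
Replacing $(\varphi,\varphi^*)$ by $(\varphi+c,\varphi^*-c)$ leaves $J$
unchanged, so $(\psi,\psi^*)$ also minimizes $J$ over all conjugate pairs. The
following classical result identifies the minimum.

\begin{theorem}[Kantorovich duality, {\cite[Theorem~1.3]{Villani}}]
\label{thm:duality}
There is a probability measure $\pi$ on $\mU\times\mY$ with marginals $F$ and
$P$ such that
$\int u^\top y\,d\pi(u,y)=\inf_{(\varphi,\varphi^*)\in\Phi_0}J(\varphi)$.
\end{theorem}

\begin{remark}
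The cited theorem, for the cost $\rho^2-u^\top y\ge0$, has on the right the
infimum of $\int f\,dF+\int g\,dP$ over continuous functions with
$f(u)+g(y)\ge u^\top y$. The two infima agree: conjugate pairs satisfy this
constraint, and conjugating $f$ twice produces a conjugate pair $(f^{**},f^*)$
with $f^{**}\le f$ and $f^*\le g$. \qed
\end{remark}

The regularity assumption of \cite{CGHH} is the following.
\begin{itemize}
\item[(C)] The potentials $\psi$ and $\psi^*$ are differentiable on $\mU_0$ and
$\mY_0$, respectively, and $\nabla\psi:\mU_0\to\mY_0$ and
$\nabla\psi^*:\mY_0\to\mU_0$ are mutually inverse homeomorphisms.
\end{itemize}

\begin{definition}[Vector quantiles and ranks, \cite{CGHH}]
Under Condition (C), the vector quantile at $u\in\mU_0$ is
$\QQ_P(u):=\nabla\psi(u)$, and the vector rank of $y\in\mY_0$ is
$\RR_P(y):=\nabla\psi^*(y)$.
\end{definition}

\section{Empirical ranks and quantiles}\label{sec:emp}

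\subsection{Conditions on the estimators}

Let $\hat F_n$ and $\hat P_n$ be random finite measures on $\mU$ and $\mY$. We
require of them only that
\begin{equation}\label{eq:consistent}
\hat\delta_n:=d_{\BL}(\hat F_n,F)+d_{\BL}(\hat P_n,P)\to_{\PP^*}0 .
\end{equation}
They may be discrete or smooth, and may be built from dependent data. Their
total masses need not equal one or each other, as happens when a kernel
estimator is truncated to the domain.

\subsection{Empirical vector quantiles and ranks and their convergence}

\begin{definition}[Empirical vector quantiles and ranks, \cite{CGHH}]
Let $(\hat\psi_n,\hat\psi_n^*)$ be any minimizer over $\Phi_0$ of
$\int\varphi\,d\hat F_n+\int\varphi^*\,d\hat P_n$. The empirical vector
quantile and rank maps are arbitrary selections
\[
\hat\QQ_n(u)\in\partial\hat\psi_n(u),\quad u\in\mU;\qquad
\hat\RR_n(y)\in\partial\hat\psi_n^*(y),\quad y\in\mY .
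\]
\end{definition}

No measurability is assumed of these choices. We can now state the theorem.

\begin{theorem}[Uniform convergence of empirical transport maps,
{\cite[Theorem~3.1]{CGHH}}]\label{thm:main}
Let $F$ and $P$ be absolutely continuous probability measures supported in the
compact convex sets $\mU$ and $\mY$. Assume \eqref{eq:consistent}, and assume
that the solution $(\psi,\psi^*)$ of \eqref{eq:dual} satisfies Condition
{\rm(C)}. Then, for all non-empty closed subsets $K$ and $K'$ of $\R^d$ with
$K\subset\mU_0$ and $K'\subset\mY_0$,
\[
\sup_{u\in K}\|\hat\QQ_n(u)-\QQ_P(u)\|\to_{\PP^*}0,\qquad
\sup_{y\in K'}\|\hat\RR_n(y)-\RR_P(y)\|\to_{\PP^*}0,
\]
and, with $A$ and $A'$ ranging over non-empty sets,
\[
\sup_{A\subseteq K}d_H(\hat\QQ_n(A),\QQ_P(A))\to_{\PP^*}0,\qquad
\sup_{A'\subseteq K'}d_H(\hat\RR_n(A'),\RR_P(A'))\to_{\PP^*}0 .
\]
\end{theorem}

When $F$ is the spherical uniform distribution on the unit ball, taking for $A$
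the centered spheres and balls of radii $\tau\le\tau_0<1$ gives the consistency
of empirical quantile contours and depth regions, uniformly in $\tau$.

\begin{remark}[Assumptions used]
Our proof uses Condition (C) only through the existence and continuity of the
two gradients. It does not use absolute continuity of $F$ and $P$, or convexity
of $\mU$ and $\mY$. Since \eqref{eq:intro} holds for every outcome, the four
suprema also tend to zero at every outcome for which $\hat\delta_n\to0$. \qed
\end{remark}

A suitable choice of $r$ in \eqref{eq:intro} gives a rate, which we do not
claim to be optimal.

\begin{corollary}[A finite-sample rate]\label{cor:rate}
In the setting of Theorem~\ref{thm:main}, suppose that $\QQ_P$ is H\"older
continuous with exponent $\alpha\in(0,1]$ on a neighborhood of $K$, and that
$m_F(r)\ge cr^d$ for some $c>0$ and all $r\in(0,1]$. Then, for a constant $C$
that depends neither on $n$ nor on the estimators,
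\[
\sup_{u\in K}\|\hat\QQ_n(u)-\QQ_P(u)\|
\le C\,\hat\delta_n^{\,\alpha/(\alpha+d+1)} .
\]
The same bound holds for ranks under the corresponding assumptions on $\RR_P$
and $m_P$.
\end{corollary}

\appendix

\section{Uniform Bounds for Subdifferentials and Transport Maps}
\label{app:bounds}

The results of this appendix are deterministic. In both, $(\psi,\psi^*)$ is a
solution of \eqref{eq:dual} with $\psi$ differentiable on $\mU_0$ and $\psi^*$
differentiable on $\mY_0$.

\subsection{Pointwise Bounds for Subdifferentials}

The first result compares $(\psi,\psi^*)$ with an arbitrary conjugate pair,
which need not be optimal for any given measures.

\begin{theorem}[Excess value controls pointwise error]\label{thm:point}
Let $(\varphi,\varphi^*)$ be a conjugate pair, and let $r>0$ and $u$ satisfy
$B(u,3r)\subset\mU_0$. Then, for every $y\in\partial\varphi(u)$,
\[
\|y-\nabla\psi(u)\|\le
3\,\omega(\nabla\psi;\{u\},3r)+\frac{J(\varphi)-J(\psi)}{r\,m_F(r)} .
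\]
Likewise, if $B(y,3r)\subset\mY_0$, then, for every $u\in\partial\varphi^*(y)$,
\[
\|u-\nabla\psi^*(y)\|\le
3\,\omega(\nabla\psi^*;\{y\},3r)+\frac{J(\varphi)-J(\psi)}{r\,m_P(r)} .
\]
\end{theorem}

\subsection{Uniform Bounds for Transport Maps}

Now let $F_n$ and $P_n$ be any finite measures on $\mU$ and $\mY$, and put
\[
J_n(\varphi):=\int\varphi\,dF_n+\int\varphi^*\,dP_n,\qquad
\delta_n:=d_{\BL}(F_n,F)+d_{\BL}(P_n,P).
\]
Let $(\psi_n,\psi_n^*)$ minimize $J_n$ over $\Phi_0$, and let
$\QQ_n(u)\in\partial\psi_n(u)$ and $\RR_n(y)\in\partial\psi_n^*(y)$ be
arbitrary selections.

\begin{theorem}[Local uniform bounds for transport maps]\label{thm:unif}
Let $K$ and $K'$ be non-empty compact sets, and let $r>0$. Then
\begin{align*}
\sup_{u\in K}\|\QQ_n(u)-\nabla\psi(u)\|
&\le3\,\omega(\nabla\psi;K,3r)+\frac{2L\delta_n}{r\,m_F(r)}
&&\text{if }K^{3r}\subset\mU_0,\\
\sup_{y\in K'}\|\RR_n(y)-\nabla\psi^*(y)\|
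&\le3\,\omega(\nabla\psi^*;K',3r)+\frac{2L\delta_n}{r\,m_P(r)}
&&\text{if }(K')^{3r}\subset\mY_0 .
\end{align*}
\end{theorem}

\begin{remark}[Disconnected supports]
We never show that $\psi_n$ converges to $\psi$, and this can fail under the
hypotheses of Theorem~\ref{thm:main}. Let $\mU=\mY=[0,3]$ and $u_0=1/2$, and
let $F=P$ be uniform on $S=[0,1]\cup[2,3]$. For $a\in[1,2]$, put
$\psi_a(u)=\int_{1/2}^u q_a(t)\,dt$, where $q_a(t)=t$ on $S$ and $q_a(t)=a$ on
$(1,2)$. This function is convex with slopes in $\mY$, so
$(\psi_a,\psi_a^*)\in\Phi_0$, and $\psi_a(t)+\psi_a^*(t)=t^2$ on $S$. By
\eqref{eq:FY}, every such pair solves \eqref{eq:dual}. Each satisfies (C), with
both gradients equal to the identity on the interior of $S$. Yet the values of
$\psi_a$ on $(2,3)$ depend on $a$. Thus the uniqueness of normalized potentials
asserted in Step~3 of the proof of \cite[Theorem~A.2]{CGHH} needs a further
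assumption, such as a connectedness condition. The convergence of the maps does
not. \qed
\end{remark}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:point}}

\textsc{Step 1.} We write the excess value as a mean slack. Let $(U,Y)$ have
the law $\pi$ of Theorem~\ref{thm:duality}, and put
\[
G:=\varphi(U)+\varphi^*(Y)-U^\top Y .
\]
By \eqref{eq:FY} and Theorem~\ref{thm:duality},
\begin{equation}\label{eq:mean}
G\ge0,\qquad \E_\pi G=J(\varphi)-J(\psi).
\end{equation}
The case $\varphi=\psi$ of \eqref{eq:mean} shows that, almost surely,
$\psi(U)+\psi^*(Y)=U^\top Y$; that is, $U$ maximizes $z\mapsto z^\top Y-\psi(z)$
over $\mU$. The first-order condition gives
\begin{equation}\label{eq:graph}
Y=\nabla\psi(U)\quad\text{almost surely on }\{U\in\mU_0\}.
\end{equation}

\medskip\noindent
\textsc{Step 2.} We bound the slack from below. By \eqref{eq:FY} and
$y\in\partial\varphi(u)$,
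\[
\varphi(U)+\varphi^*(y)\ge U^\top y,\qquad
\varphi(u)+\varphi^*(Y)\ge u^\top Y,\qquad
\varphi(u)+\varphi^*(y)=u^\top y .
\]
Add the two inequalities, subtract the equality, and subtract $U^\top Y$ from
both sides to get
\begin{equation}\label{eq:fitz}
G\ge(U-u)^\top(y-Y).
\end{equation}

\medskip\noindent
\textsc{Step 3.} We integrate over a ball. Put $h:=\|y-\nabla\psi(u)\|$ and
$w:=\omega(\nabla\psi;\{u\},3r)$. If $h\le3w$, the claim holds because
$J(\varphi)\ge J(\psi)$. Otherwise, write $y-\nabla\psi(u)=he$ with $\|e\|=1$,
and consider the event
\[
D:=\{U\in B(u+2re,r)\}.
\]
The center $u+2re$ lies in $\mU_0\subseteq\supp(F)$, so $D$ has probability at
least $m_F(r)$. On $D$ we have $(U-u)^\top e\ge r$ and $\|U-u\|\le3r$, and in
particular $U\in\mU_0$. Hence, by \eqref{eq:graph} and \eqref{eq:fitz}, almost
surely on $D$,
\[
G\ge h\,(U-u)^\top e-(U-u)^\top\big(\nabla\psi(U)-\nabla\psi(u)\big)
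\ge r(h-3w).
\]
Since $G\ge0$ outside $D$, \eqref{eq:mean} yields
$J(\varphi)-J(\psi)\ge r(h-3w)\,m_F(r)$, which is the first claim.

The normalization at $u_0$ played no part, so exchanging
$(\mU,F,\psi,\varphi,U)$ with $(\mY,P,\psi^*,\varphi^*,Y)$ proves the second
claim. \qed

\subsection{Proof of Theorem~\ref{thm:unif}}

Let $(\varphi,\varphi^*)\in\Phi_0$. Both functions are $\rho$-Lipschitz. From
$\varphi(u_0)=0$ we get $|\varphi|\le2\rho^2$, and then
$|\varphi^*|\le3\rho^2$ by conjugacy. Both therefore have bounded Lipschitz
norm at most $L$, so that $|J_n(\varphi)-J(\varphi)|\le L\delta_n$. Since
$J_n(\psi_n)\le J_n(\psi)$,
\begin{equation}\label{eq:basic}
J(\psi_n)-J(\psi)\le[J(\psi_n)-J_n(\psi_n)]+[J_n(\psi)-J(\psi)]\le2L\delta_n .
\end{equation}
Now apply Theorem~\ref{thm:point} with $\varphi=\psi_n$ at each point of $K$,
respectively $K'$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

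Fix $\eps>0$. The set $K$ is compact, and by (C) the map $\QQ_P=\nabla\psi$ is
uniformly continuous on a compact neighborhood of $K$ in $\mU_0$. So there is a
non-random $r>0$ with $K^{3r}\subset\mU_0$ and
$3\,\omega(\QQ_P;K,3r)\le\eps/2$. Theorem~\ref{thm:unif}, applied to each
realization of $(\hat F_n,\hat P_n)$, gives \eqref{eq:intro}. By monotonicity
of outer probability,
\[
\PP^*\Big(\sup_{u\in K}\|\hat\QQ_n(u)-\QQ_P(u)\|>\eps\Big)
\le\PP^*\Big(\hat\delta_n>\frac{\eps\,r\,m_F(r)}{4L}\Big),
\]
and the right side tends to zero by \eqref{eq:mass} and \eqref{eq:consistent}.
For non-empty $A\subseteq K$, matching $\hat\QQ_n(u)$ with $\QQ_P(u)$ for each
$u\in A$ shows that
\[
d_H(\hat\QQ_n(A),\QQ_P(A))\le\sup_{u\in K}\|\hat\QQ_n(u)-\QQ_P(u)\| .
\]
This proves both assertions on quantiles. Those on ranks follow in the same way
from the second bound of Theorem~\ref{thm:unif}. \qed

\subsection{Proof of Corollary~\ref{cor:rate}}

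By \eqref{eq:intro}, there are constants $r_0\in(0,1]$ and $C_1$ such that the
supremum is at most $C_1(r^\alpha+\hat\delta_nr^{-d-1})$ for all
$r\in(0,r_0]$. Put $s:=\hat\delta_n^{1/(\alpha+d+1)}$. If $0<s\le r_0$, take
$r=s$ to get the bound $2C_1s^\alpha$. If $s=0$, let $r\downarrow0$. If
$s>r_0$, the supremum is at most $2\rho\le2\rho\,r_0^{-\alpha}s^\alpha$, since
both maps take values in $\mY$. The argument for ranks is the same. \qed

\end{document}
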